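# CONVERGENCE OF LINEAR WIDTH ReLU NETWORKS ON EVERY DATASET WITH NOISY GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient methods are conjectured to train two-layer ReLU networks whose width is linear in the sample size $N$. On general data, existing guarantees also need the width to grow with $1/\lambda$, where $\lambda$ is the smallest eigenvalue of the neural tangent kernel (NTK). This factor is unbounded even for three samples. We show that small Gaussian noise and weight decay remove it. With $n$ outputs sharing one hidden layer, $Nn+1$ neurons suffice for every dataset and every initialization: noisy gradient descent, with a small correction to the decay rate, reaches loss $\epsilon$ in a number of steps polynomial in the problem size, $1/\lambda$ and $1/\epsilon$. Without the correction, the method is standard stochastic gradient Langevin dynamics. At width $3(Nn+1)$, it approximates the global minimum of the weight-decay objective over networks of all widths, in polynomial time for fixed input and output dimensions. Both results allow any batch size. The proofs do not linearize the network. They show that noise empties redundant neurons and moves them to where they are needed.

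## 1 INTRODUCTION

How wide must a ReLU network be for a gradient method to fit $N$ samples? NTK analyses have lowered the sufficient width from $N^6\lambda^{-4}$ (Du et al., 2018) to $\widetilde O(N^2\lambda^{-2})$ (Munteanu et al., 2022). A recent paper on unbalanced initialization (Anonymous; henceforth UI) reaches $\widetilde O(Nn/\lambda)$ for $n$ outputs, as a step toward the conjecture that linear width suffices.

The remaining factor $1/\lambda$ matters. Two inputs at angle $\phi\le1$ force $\lambda\le\phi$. In any fixed input dimension $d\ge2$, every dataset therefore has $\lambda=O(N^{-1/(d-1)})$, and the bound is superlinear. The factor is also necessary for the algorithms of UI (Proposition 3.4). In the kernel regime, a neuron is useful only if it starts in the right place.

We show that noise transfers the dependence on $\lambda$ from the width to the running time. A network with more than $Nn$ neurons has a redundant one. That neuron can be emptied, turned in a new direction and regrown, without raising the loss. The existence of such paths is known. The difficulty is that they are flat, so no gradient points along them, and they may occupy very little of parameter space. Our main tool is a functional inequality showing that isotropic noise finds them efficiently.

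Our contributions are:

- **Linear width on every dataset:** Noisy gradient descent with corrected weight decay fits the data in polynomial time at width $Nn+1$, from any initialization (Theorem 3.1). For responses of rank $r$, width $Nr+1$ suffices (Corollary 3.3).
- **Trading width for time:** At the same width, it competes with any infinite-width network, in time polynomial in the second moment of that network's neuron density (Theorem 3.2).
- **Global optimality for the standard algorithm:** With ordinary weight decay and width $3(Nn+1)$, it approximates the best regularized objective over all widths, in polynomial time when $n+d$ is fixed (Theorem 4.1).

Table 1 compares the guarantees. The price of the smaller width is injected noise and a running time polynomial in $1/\epsilon$.

Table 1: Guarantees for two-layer ReLU networks on general data. Here $\kappa$ is the NTK condition number, NAG is Nesterov's method, and NGD is noisy gradient descent.

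| Algorithm | Initialization | Width | Iterations | Objective |
|---|---|---|---|---|
| GD, $n=1$ (Du et al., 2018) | Random | $O(N^6\lambda^{-4})$ | $O(N^2\lambda^{-2}\log\frac1\epsilon)$ | Loss |
| GD, $n=1$ (Munteanu et al., 2022) | Coupled | $\widetilde O(N^2\lambda^{-2})$ | $O(N^2\lambda^{-2}\log\frac1\epsilon)$ | Loss |
| NAG (UI) | Unbalanced | $\widetilde O(Nn\lambda^{-1})$ | $O(\sqrt{n\kappa}\log\frac1\epsilon)$ | Loss |
| Corrected NGD (Theorem 3.1) | Any | $Nn+1$ | poly | Loss |
| Plain NGD (Theorem 4.1) | Any | $3(Nn+1)$ | $\mathrm{poly}^{\,n+d}$ | Regularized loss |

### 1.1 ADDITIONAL RELATED WORKS

**Descent paths.** The closest earlier results concern the landscape. Wide enough networks have no spurious valleys (Venturi et al., 2019). With weight decay, $N+1$ neurons give a non-increasing path to a global minimum for scalar outputs (Haeffele & Vidal, 2017; Wang et al., 2022). The move that empties and regrows a neuron comes from this literature, and Lemma 3.8 is a conditional gradient step as in Bach (2017). These results do not bound the time that gradient descent needs to find such a path.

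**Other narrow networks.** Nguyen (2021) obtains width $N$ when the initial features have full rank. On the data of Proposition 3.4, a data-independent initialization is unlikely to have this property. For random high-dimensional inputs, the NTK is invertible at width $\widetilde O(N/d)$ (Montanari & Zhong, 2022).

**Regularized training.** Global convergence is known at infinite width (Chizat & Bach, 2018; Wei et al., 2019), and for finite networks that start by covering the sphere densely (Chizat, 2022). General rates for mean-field Langevin dynamics deteriorate exponentially at low temperature (Nitanda et al., 2022). Pilanci & Ergen (2020) solve the problem in fixed dimension by a convex program over all activation patterns.

**Langevin dynamics.** General nonconvex bounds are exponential in the number of parameters (Raginsky et al., 2017). Zhang et al. (2017) avoid this by studying hitting times instead of mixing. We also avoid mixing, using the Fisher information framework of Balasubramanian et al. (2022).

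## 2 PRELIMINARIES

Matrix norms and inner products are Frobenius, and $C$ denotes absolute constants that may change between occurrences. The inputs are the columns of $\mathbf X\in\mathbb R^{d\times N}$, and the responses are the columns of $\mathbf Y\in\mathbb R^{n\times N}$. Let $D=n+d$ and $\sigma(z)=\max(z,0)$. A network $\theta\in\mathbb R^{mD}$ has neurons $\theta_i=(\mathbf v_i,\mathbf w_i)\in\mathbb R^n\times\mathbb R^d$. Define

$$\psi(\mathbf v,\mathbf w)=\mathbf v\,\sigma(\mathbf w^\top\mathbf X),\qquad \mathcal L(\theta)=\frac12\Big\|\sum_{i=1}^m\psi(\theta_i)-\mathbf Y\Big\|^2,\qquad \mathcal L_\mu(\theta)=\mathcal L(\theta)+\frac\mu2\|\theta\|^2,$$

where $0<\mu\le1$. Gradients use $\sigma'(0)=1$.

**Assumption 2.1.** Every sample has $\|\mathbf x_j\|=1$ and $\|\mathbf y_j\|\le1$.

This is assumed throughout. On the unit ball, $\psi$ is then $\sqrt{2N}$-Lipschitz and $\|\psi\|\le\sqrt N/2$.

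### 2.1 NOISY GRADIENT DESCENT

Let $\mathbf g_t$ be $\nabla\mathcal L(\theta_t)$, or its unbiased estimate from a fresh uniform minibatch of any size. NGD updates both layers by

$$\theta_{t+1}=\theta_t-\eta\mathbf b_t+\sqrt{2\eta\tau}\,\xi_t,\qquad \mathbf b_{t,i}=\mathbf g_{t,i}+\Big(\mu+\frac{\omega}{\|\theta_{t,i}\|^2+a_0}\Big)\theta_{t,i},\tag{1}$$

where the $\xi_t$ are independent standard Gaussian vectors and $\tau,a_0>0$ are small. We study two versions.

- **Plain NGD** has $\omega=0$. This is stochastic gradient Langevin dynamics with weight decay (Welling & Teh, 2011).
- **Corrected NGD** has $\omega=\tau(D-2)$. The noise increases each $\|\theta_i\|^2$ by $2\eta\tau D$ on average, and the correction cancels the dimension-dependent part of this increase.

The mean of $\mathbf b_t$ is the gradient of $U=\mathcal L_\mu+\frac\omega2\sum_i\log(\|\theta_i\|^2+a_0)$. For an accuracy $\epsilon$ and a failure probability $\delta$ in $(0,1)$, put

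$$P=\max\{2,N,D,m,\|\theta_0\|,1/\mu,1/\epsilon,1/\delta\}.$$

The *output after $T$ steps* is $\widehat\theta=\theta_t$, with $t$ uniform on $\{1,\dots,T\}$. All guarantees therefore also hold for the best iterate.

### 2.2 LIMITING KERNELS AND INFINITE-WIDTH NETWORKS

For $\mathbf w\sim\mathcal N(0,\mathbf I_d)$, the limiting NTK and conjugate kernel are

$$\overline{\mathbf K}_{jk}=\mathbf x_j^\top\mathbf x_k\,\mathbb P(\mathbf w^\top\mathbf x_j\ge0,\ \mathbf w^\top\mathbf x_k\ge0),\qquad \overline{\mathbf G}_{jk}=\mathbb E[\sigma(\mathbf w^\top\mathbf x_j)\sigma(\mathbf w^\top\mathbf x_k)].$$

**Assumption 2.2.** $\lambda:=\lambda_{\min}(\overline{\mathbf K})>0$.

Non-parallel inputs satisfy this (Du et al., 2018). We use it only to ensure that the data can be fitted.

An *infinite-width network* is a function $h\ge0$ on $\mathbb S^{D-1}$. With $\zeta$ uniform on the sphere, its objective is

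$$\mathcal L_\mu[h]=\tfrac12\big\|\mathbb E[h(\zeta)\psi(\zeta)]-\mathbf Y\big\|^2+\tfrac\mu2\,\mathbb E h.$$

## 3 RESULTS FOR GENERAL DIMENSIONS

**Theorem 3.1** (Linear width). *Suppose Assumption 2.2 holds and*

$$m\ge Nn+1.$$

*For every initialization $\theta_0$, there are $\mu,\tau,a_0,\eta$ and*

$$T=\mathrm{poly}(m,d,\|\theta_0\|,1/\lambda,1/\epsilon,1/\delta)$$

*such that corrected NGD has $\mathcal L(\widehat\theta)\le\epsilon$ with probability at least $1-\delta$. These parameters depend on the data only through $N,n,d$ and a lower bound on $\lambda$.*

This follows from a comparison with infinite-width networks.

**Theorem 3.2** (Trading width for time). *Let $m\ge Nn+1$, $0<\mu\le1$ and $M\ge1$. For every $\theta_0$, there are data-independent parameters with $1/\tau,1/a_0,1/\eta,T\le(PM)^C$ such that the following holds. For every infinite-width network $h$ with $\mathbb Eh^2\le M$, corrected NGD has*

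$$\mathcal L_\mu(\widehat\theta)\le\mathcal L_\mu[h]+\epsilon$$

*with probability at least $1-\delta$.*

Confining the output layer to the span of the responses, as UI does, gives a low-rank version with no dependence on the condition number of $\mathbf Y$.

**Corollary 3.3** (Low-rank responses). *Let $\operatorname{rank}\mathbf Y=r\ge1$. Start every $\mathbf v_i$ in $\operatorname{col}(\mathbf Y)$, project its noise onto that space, and use $D=r+d$. Then Theorem 3.1 holds for $m\ge Nr+1$.*

The next elementary example shows why the method must change. It covers the coupled initializations of UI and of Munteanu et al. (2022) at every scale.

**Proposition 3.4** (Noiseless training). *Let $d=2$, $n=1$, $N=3$ and $0<\phi\le1$. Fix any data-independent random initialization of width $m$ that computes the zero function. There is a dataset with $\mathbf Y\ne0$ and $\phi/11\le\lambda\le\phi$ on which, with probability at least $1-8m\lambda$, full-batch GD and NAG never change $\mathcal L$. This holds with or without weight decay.*

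**Remark 3.5.** By a dimension count, fitting generic responses needs $m\ge Nn/(n+d)$, so linear width is necessary in fixed dimension. For scalar outputs and $m\le N-2d+2$, there can be initializations with no descent path to a global minimum (Sharifnassab et al., 2020).

### 3.1 PROOF OVERVIEW FOR GENERAL DIMENSIONS

Let $h$ be as in Theorem 3.2. Replacing $h$ by zero if that is better, we may assume $\mathcal L_\mu[h]\le N/2$, and hence $\mathbb Eh\le N/\mu$. Set

$$B=4P^2,\qquad \Delta=\frac{\epsilon^2}{64NB^2},\qquad p=\frac{\epsilon^2}{16N^2B^2M},\qquad s=\frac{\tau}{NB},\qquad a_0=\frac{s}{mD}.\tag{2}$$

Assume $\tau\le\Delta/m$, and fix $0<a_{\min}\le s^2/(8B)$. Let $\Pi$ be the probability measure with density proportional to $e^{-U/\tau}$ on

$$\Omega=\{\theta:\ \|\theta\|^2\le B,\ \ \|\theta_i\|^2\ge a_{\min}\text{ for all }i\}.$$

NGD quickly reaches distributions whose density relative to $e^{-U/\tau}$ varies slowly. For a general potential, such a distribution can sit in a poor local minimum. We show that here it cannot.

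#### 3.1.1 MASSES AND DIRECTIONS

Write $\theta_i=\sqrt{a_i}\,\zeta_i$, with *mass* $a_i$ and unit *direction* $\zeta_i$. For fixed directions $\boldsymbol\zeta=(\zeta_i)$, the objective is the convex function

$$J(\mathbf a)=\frac12\Big\|\sum_ia_i\psi(\zeta_i)-\mathbf Y\Big\|^2+\frac\mu2\sum_ia_i.$$

Let $J^*(\boldsymbol\zeta)=\min_{\mathbf a\ge0}J(\mathbf a)$ and $\alpha=D/2-1$. By polar coordinates, the conditional density of $\mathbf a$ under $\Pi$ is proportional to

$$e^{-J(\mathbf a)/\tau}\prod_iq(a_i),\qquad q(a)=\begin{cases}a^\alpha&\text{(plain)},\\ \big(a/(a+a_0)\big)^\alpha&\text{(corrected)},\end{cases}\tag{3}$$

on $\Sigma=\{\mathbf a:\ a_i\ge a_{\min},\ \sum_ia_i\le B\}$. It is log-concave in both cases.

Consider the events that the masses are far from optimal, and that some neuron is light:

$$\mathcal F=\{\mathcal L_\mu(\theta)\ge J^*(\boldsymbol\zeta)+\Delta\},\qquad \mathcal S=\{\min\nolimits_ia_i\le s\}.$$

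The first is exponentially unlikely in $1/\tau$. The second has at least inverse-polynomial probability.

**Lemma 3.6** (Masses are nearly optimal). *For both versions and all $\boldsymbol\zeta$,*

$$\Pi(\mathcal F\mid\boldsymbol\zeta)\le p_1:=e^{-\Delta/(2\tau)}\,(4mNB^2/\Delta)^{mD/2}.$$

**Lemma 3.7** (A light neuron). *For corrected NGD with $m\ge Nn+1$ and all $\boldsymbol\zeta$,*

$$\Pi(\mathcal S\mid\boldsymbol\zeta)\ge p_0:=s/(12B).$$

#### 3.1.2 MOVING A LIGHT NEURON

A light neuron changes the objective by at most $\tau$, so its direction is nearly uniform. If the network is suboptimal, a uniform direction has a fair chance of being useful.

**Lemma 3.8** (A random direction helps). *Let $\theta'$ be a network with $\|\theta'\|^2\le B$ and $\mathcal L_\mu(\theta')\ge\mathcal L_\mu[h]+\epsilon/2$. There is a set of directions of uniform measure at least $p$ with the following property. For each $\zeta$ in the set, one can lower $\mathcal L_\mu$ by at least $2\Delta$ by rescaling the masses of $\theta'$ and adding a neuron with direction $\zeta$.*

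When the light neuron points in such a direction, the network lies in $\mathcal F$. A slowly varying density that puts mass on suboptimal networks must therefore put mass on $\mathcal F$, which Lemma 3.6 prevents. The next inequality makes this precise.

**Proposition 3.9** (Main inequality). *If $\Pi(\mathcal S\mid\boldsymbol\zeta)\ge p_0$ for all $\boldsymbol\zeta$, then every $f\in C^1(\mathbb R^{mD})$ satisfies*

$$\int_{\{\mathcal L_\mu\ge\mathcal L_\mu[h]+3\epsilon/4\}}f^2\,d\Pi\ \le\ \frac{Cm}{p\,p_0}\Big(p_1\int f^2\,d\Pi+\frac{B^2}{a_{\min}}\int\|\nabla f\|^2\,d\Pi\Big).$$

Lemmas 3.6–3.8 and Proposition 3.9 are proved in Appendix B.

#### 3.1.3 CONTROLLING THE DISCRETE DYNAMICS

We take $f^2$ to be the relative density of the iterates, so that the last integral is a Fisher information. Its time average is controlled by the decrease of relative entropy. The ReLU gradient jumps across hyperplanes, but the Fisher information also bounds the probability of being near them. This lets us absorb the discretization error (Appendix C).

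**Proposition 3.10** (Convergence). *Consider corrected NGD with $p_0$ from Lemma 3.7, or plain NGD with $p_0$ from Lemma 4.2, at the corresponding widths. Let $\tau=(P+\log M)^{-C_0}$ for a large absolute constant $C_0$. There are data-independent $\eta,T$ with $1/\eta,T\le(PM/p_0)^C$ such that*

$$\mathbb P\big(\mathcal L_\mu(\widehat\theta)>\mathcal L_\mu[h]+\epsilon\big)\le\delta.$$

This gives Theorem 3.2. Theorem 3.1 follows by choosing an interpolating $h$ (Appendix D).

## 4 RESULTS FOR PLAIN WEIGHT DECAY

In fixed dimension, the correction is unnecessary and the benchmark can be any network. Let $\mathcal L_\mu^*$ be the infimum of $\mathcal L_\mu$ over networks of all finite widths.

**Theorem 4.1** (Global optimality). *Let $0<\mu\le1$ and*

$$m\ge3(Nn+1).$$

*For every $\theta_0$, there are data-independent parameters with $1/\tau\le P^C$ and $1/\eta,T\le P^{C(n+d)}$ such that plain NGD has*

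$$\mathcal L_\mu(\widehat\theta)\le\mathcal L_\mu^*+\epsilon$$

*with probability at least $1-\delta$. The same holds for corrected NGD with $m\ge Nn+1$.*

No separation of the inputs is assumed. The exponent is proportional to the number of parameters of a single neuron, and it is independent of $N$, $m$ and $\epsilon$. Under Assumption 2.2, the choice of $\mu$ from Theorem 3.1 also makes the unregularized loss small.

### 4.1 PROOF OVERVIEW FOR PLAIN WEIGHT DECAY

Only Lemma 3.7 must be replaced. Without the correction, the factor $\prod_ia_i^\alpha$ repels the masses from zero. Emptying a neuron along an arbitrary linear dependence may shrink many other masses, at a cost exponential in $m$.

We instead empty a neuron of low statistical leverage, so that the relative changes of the other masses have bounded sum of squares. Comparing this move with its reflection cancels all first-order changes of the log-density.

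**Lemma 4.2** (A light neuron without correction). *For plain NGD with $m\ge3(Nn+1)$ and all $\boldsymbol\zeta$,*

$$\Pi(\mathcal S\mid\boldsymbol\zeta)\ge p_0:=(4m)^{-350}\big(s/(4B)\big)^{D/2}.$$

The proof is in Appendix B.3. Theorem 4.1 follows by spreading each neuron of a near-optimal network over a small spherical cap and applying Proposition 3.10.

## 5 CONCLUSION AND FUTURE DIRECTIONS

With small noise and weight decay, linear width suffices to train a two-layer ReLU network on every dataset with non-parallel inputs. The geometry of the data affects only the hyperparameters and the running time.

The results do not settle the conjecture for noiseless gradient descent from initializations with nonzero output. Our polynomials have large degree, and we obtain neither a $\log(1/\epsilon)$ rate nor acceleration. It remains open whether plain NGD fits the data in polynomial time in high dimension, and whether minibatch noise alone can reuse redundant neurons.

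## REFERENCES

Anonymous. Convergence of near-linear width ReLU networks with unbalanced initialization. Manuscript.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*, 2022.

L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.

S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. arXiv:1810.02054, 2018.

V. Ferone, C. Nitsch, C. Trombetti. A remark on optimal weighted Poincaré inequalities for convex domains. *Rend. Lincei Mat. Appl.*, 2012.

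B. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.

A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.

A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization. *ICML*, 2022.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.

A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

L. Payne, H. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Ration. Mech. Anal.*, 1960.

M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.

M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. *COLT*, 2017.

A. Sharifnassab, S. Salehkaleybar, S. J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. *ICLR*, 2020.

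S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

Y. Wang, J. Lacotte, M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. *ICLR*, 2022.

C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters. *NeurIPS*, 2019.

M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

# A PROBABILITY TOOLS

**Proposition A.1** (Poincaré inequalities).

*(a) A log-concave probability density on a convex body of diameter $L$ satisfies $\operatorname{Var}f\le L^2\,\mathbb E\|\nabla f\|^2$ (Payne & Weinberger, 1960; Ferone et al., 2012).*

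*(b) The uniform measure on a sphere of radius at most one in $\mathbb R^D$, $D\ge2$, satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.*

**Lemma A.2.** *For every event $E$ of positive probability,*

$$\mathbb Ef^2\le\frac4{\mathbb P(E)}\big(\mathbb E[f^2\mathbb 1_E]+\operatorname{Var}f\big),\qquad \mathbb E[f^2\mathbb 1_E]\le2\,\mathbb P(E)\,\mathbb Ef^2+2\operatorname{Var}f.$$

*Proof.* For the first bound, integrate $f(x)^2\le2f(y)^2+2(f(x)-f(y))^2$ over all $x$ and over $y\in E$. For the second, integrate $f^2\le2(\mathbb Ef)^2+2(f-\mathbb Ef)^2$ over $E$. ∎

**Proposition A.3** (Vempala & Wibisono, 2019; Balasubramanian et al., 2022). *Let $\overline\Pi\propto e^{-\overline U/\tau}$ be a probability density, with $\nabla\overline U$ Lipschitz. Let $\Theta_u=\Theta_0-u\mathbf b+\sqrt{2\tau}\,\mathbf W_u$, where $\mathbf b$ is bounded and the Brownian motion $\mathbf W$ is independent of $(\Theta_0,\mathbf b)$. Let $\rho_u$ be the law of $\Theta_u$, with finite initial relative entropy, and let $I_u=\int\|\nabla\log(\rho_u/\overline\Pi)\|^2\rho_u$. Then*

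$$\frac{d}{du}\mathrm{KL}(\rho_u\|\overline\Pi)\le-\frac{3\tau}4I_u+\frac1\tau\,\mathbb E\big\|\nabla\overline U(\Theta_u)-\mathbb E[\mathbf b\mid\Theta_u]\big\|^2.$$

# B PROOF FOR THE MAIN INEQUALITY

If $\mathbf a\ge0$ and $\sum_ia_i\le B$, the output has norm at most $B\sqrt N/2$ and the residual has norm at most $B\sqrt N$. On this simplex we therefore have

$$|\partial J/\partial a_i|\le NB.\tag{4}$$

## B.1 PROOF OF LEMMA 3.6

A minimizer $\mathbf a^*$ of $J$ has $\sum_ia_i^*\le N/\mu\le B/4$, because $J(0)\le N/2$. Put $\ell=\Delta/(4mNB)$, so that $\ell\ge a_{\min}$. The cube $\mathbf a^*+[\ell,2\ell]^m$ lies in $\Sigma$, and by (4) it has $J\le J^*+\Delta/2$.

In both versions, $q$ is non-decreasing and $q(B)/q(\ell)\le(B/\ell)^\alpha$. The volume of $\Sigma$ is at most $B^m$. Comparing the integrals of (3) over $\mathcal F$ and over the cube gives

$$\Pi(\mathcal F\mid\boldsymbol\zeta)\le e^{-\Delta/(2\tau)}(B/\ell)^{m(\alpha+1)}=p_1.\qquad∎$$

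## B.2 PROOF OF LEMMA 3.7

Since $m>Nn$, there is a unit vector $\mathbf c$ with $\sum_ic_i\psi(\zeta_i)=0$. Choose its sign so that $\sum_ic_i\le0$. Along any line $\mathbf a+t\mathbf c$, both $J$ and the total mass are then non-increasing in $t$.

Such a line meets $\Sigma\setminus\mathcal S$ in an interval $I$ of length at most $2B$. Suppose $I$ is nonempty, and let $t_1$ be its right endpoint. At $t_1$, some decreasing coordinate equals $s$. For $t\in[t_1,t_1+s/2]$, that coordinate is at most $s$ and all coordinates are at least $s/2$. These points lie in $\Sigma\cap\mathcal S$ and satisfy

$$\prod_iq(a_i)\ge\exp(-2\alpha ma_0/s)\ge e^{-1}.$$

On $I$, this product is at most one and $J$ is no smaller. So on every line, the integral of (3) over $\mathcal S$ is at least $s/(4eB)$ times its integral over the complement. Fubini's theorem gives $\Pi(\mathcal S\mid\boldsymbol\zeta)\ge s/(4eB+s)\ge s/(12B)$. ∎

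## B.3 PROOF OF LEMMA 4.2

Let $\mathbf A$ be the $(Nn+1)\times m$ matrix with columns $(\operatorname{vec}\psi(\zeta_i),1)$. Condition further on $\mathbf A\mathbf a$, which fixes $J$. The conditional law $\mathbb P$ has density proportional to $\prod_la_l^\alpha$ on a slice of $\Sigma$ parallel to $\ker\mathbf A$. It suffices to prove the bound for almost every slice, and we may assume $\mathbb P(\mathcal S)<1/2$.

*Step 1: a neuron of low leverage.* For a point $\mathbf a$ of the slice, let $\mathbf H$ be the orthogonal projection onto the row space of $\mathbf A\operatorname{diag}(\mathbf a)$. Its trace is at most $m/3$, so $H_{ii}\le1/3$ for some $i$. The vector $\mathbf u=(\mathbf e_i-\mathbf H\mathbf e_i)/(1-H_{ii})$ has $u_i=1$ and $\|\mathbf u\|^2=1/(1-H_{ii})\le3/2$. Hence $c_l=a_lu_l/a_i$ satisfies

$$\mathbf A\mathbf c=0,\qquad c_i=1,\qquad\sum_{l\ne i}(a_ic_l/a_l)^2\le\tfrac12.\tag{5}$$

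Fix an index $i$ such that, with probability at least $1/(2m)$, we have $\mathbf a\notin\mathcal S$ and (5) has a solution.

*Step 2: a direction determined by auxiliary variables.* Let $\beta=250\log(4m)$. For $l\ne i$, let $E_l$ be Gamma variables with shape and rate $\beta$, independent of each other and of $\mathbf a$. The Chernoff bound gives $\mathbb P(|E_l-1|>0.1)\le2e^{-\beta/250}$. Thus all $E_l$ lie in $[0.9,1.1]$ with probability at least $1/2$.

Put $z_l=E_l/a_l$. Let $\mathbf c(\mathbf z)$ minimize $\sum_{l\ne i}z_l^2c_l^2$ subject to $\mathbf A\mathbf c=0$ and $c_i=1$. Comparing it with the solution of (5), and using $(1.1/0.9)^2/2<3/4$, shows that

$$\mathcal G=\Big\{\mathbf a\notin\mathcal S,\ \ \sum_{l\ne i}\big(a_ic_l(\mathbf z)/a_l\big)^2\le\tfrac34\Big\}$$

has probability at least $1/(4m)$. The joint density of $(\mathbf a,\mathbf z)$, extended by zero outside the slice, is

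$$\varphi(\mathbf a,\mathbf z)\propto a_i^\alpha\prod_{l\ne i}a_l^{\alpha+\beta}z_l^{\beta-1}e^{-\beta a_lz_l}.$$

*Step 3: reflection.* Let $\gamma=s/B$, and define

$$\Phi_\pm(\mathbf a,\mathbf z)=\big(\mathbf a\pm(1-\gamma)a_i\mathbf c(\mathbf z),\ \mathbf z\big).$$

For fixed $\mathbf z$, these are affine bijections of the affine hull of the slice. The Jacobian of $\Phi_-$ is $\gamma$, and that of $\Phi_+$ is $2-\gamma$.

On $\mathcal G$, both images lie in $\Sigma$. Indeed, the total mass is unchanged, coordinate $i$ is at least $s^2/B$, and the others are at least $(1-\sqrt3/2)s\ge s/8$. The image under $\Phi_-$ lies in $\mathcal S$, since $\gamma a_i\le s$.

The exponential factors cancel in the following ratio. Using $\prod_l(1-x_l)\ge1-\sum_lx_l$, we get on $\mathcal G$

$$\frac{(\varphi\circ\Phi_-)(\varphi\circ\Phi_+)}{\varphi^2}=\big(\gamma(2-\gamma)\big)^\alpha\prod_{l\ne i}\Big(1-(1-\gamma)^2\frac{a_i^2c_l(\mathbf z)^2}{a_l^2}\Big)^{\alpha+\beta}\ge\gamma^\alpha4^{-\alpha-\beta}.$$

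Cauchy–Schwarz and a change of variables now give

$$\frac1{(4m)^2}\le\Big(\int_{\mathcal G}\varphi\Big)^2\le\frac{4^{\alpha+\beta}}{\gamma^\alpha}\int_{\mathcal G}\varphi\circ\Phi_-\int_{\mathcal G}\varphi\circ\Phi_+\le\frac{4^{\alpha+\beta}}{\gamma^{\alpha+1}}\,\mathbb P(\mathcal S).$$

The lemma follows from $4^\beta\le(4m)^{347}$ and $\alpha+1=D/2$. ∎

## B.4 PROOF OF LEMMA 3.8

Let $\mathbf F$ be the output of $\theta'$, let $\mathbf R=\mathbf F-\mathbf Y$, and let $A=\mathbb Eh\le B$. Multiply all masses by $1-t$, and add a neuron of mass $tA$ and direction $\zeta$. The objective changes by

$$t\,\Xi(\zeta)+\tfrac{t^2}2\|A\psi(\zeta)-\mathbf F\|^2,\qquad \Xi(\zeta)=\langle\mathbf R,A\psi(\zeta)-\mathbf F\rangle+\tfrac\mu2(A-\|\theta'\|^2).$$

The squared norm is at most $NB^2$. On $E=\{\Xi\le-\epsilon/4\}$, the choice $t=\epsilon/(4NB^2)$ lowers the objective by at least $\epsilon^2/(32NB^2)=2\Delta$.

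It remains to bound the measure of $E$. If $A=0$, convexity gives $\Xi\le-\epsilon/2$ everywhere. If $A>0$, it gives

$$\mathbb E[h\,\Xi]/A\le\mathcal L_\mu[h]-\mathcal L_\mu(\theta')\le-\epsilon/2.$$

Any two values of $\Xi$ differ by at most $ANB$. So either $E$ is the whole sphere, or $\Xi\ge-\epsilon/4-ANB\,\mathbb 1_E$ everywhere. In the second case, $\mathbb E[h\mathbb 1_E]\ge\epsilon/(4NB)$. By Cauchy–Schwarz, $E$ has measure at least $\epsilon^2/(16N^2B^2M)=p$. ∎

## B.5 PROOF OF PROPOSITION 3.9

All integrals are against $\Pi$. Put $\mathcal E=\int\|\nabla f\|^2$ and $K=B^2/a_{\min}$. On $\Omega$ we have $|\partial f/\partial a_i|^2\le\|\nabla_{\theta_i}f\|^2/(4a_{\min})$, and $\Sigma$ has diameter at most $2B$. Proposition A.1(a) gives

$$\operatorname{Var}(f\mid\boldsymbol\zeta)\le K\,\mathbb E\big[\|\nabla f\|^2\mid\boldsymbol\zeta\big].$$

Let $\mathcal Z=\{J^*(\boldsymbol\zeta)\ge\mathcal L_\mu[h]+\epsilon/2\}$, an event that depends only on $\boldsymbol\zeta$. Since $\Delta\le\epsilon/4$, the set in the proposition is contained in $\mathcal F\cup\mathcal Z$. Applying Lemma A.2 conditionally on $\boldsymbol\zeta$ gives

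$$\int_{\mathcal F}f^2\le2p_1\int f^2+2K\mathcal E,\qquad\int_{\mathcal Z}f^2\le\frac4{p_0}\Big(\int_{\mathcal Z\cap\mathcal S}f^2+K\mathcal E\Big).\tag{6}$$

Now fix $i$. Condition on the other neurons $\theta_{-i}$ and on a mass $a_i\le s$. By (4),

$$|\mathcal L_\mu(\theta)-\mathcal L_\mu(\theta_{-i})|\le NBs=\tau.$$

The conditional density of $\zeta_i$ relative to the uniform measure therefore lies in $[e^{-2},e^2]$.

Suppose some value of $\zeta_i$ puts $\theta$ in $\mathcal Z$. Then $\mathcal L_\mu(\theta_{-i})\ge\mathcal L_\mu[h]+\epsilon/2$, so Lemma 3.8 applies to $\theta_{-i}$. For a set of $\zeta_i$ of uniform measure at least $p$, it gives

$$J^*(\boldsymbol\zeta)\le\mathcal L_\mu(\theta_{-i})-2\Delta\le\mathcal L_\mu(\theta)-\Delta,$$

which means $\theta\in\mathcal F$.

Apply Lemma A.2 and Proposition A.1(b) on the sphere of radius $\sqrt{a_i}$, losing a factor $e^4$ for the change of measure. Integrating over the conditioning and summing over $i$ yields

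$$\int_{\mathcal Z\cap\mathcal S}f^2\le\frac{4e^4}p\Big(m\int_{\mathcal F}f^2+\mathcal E\Big).\tag{7}$$

Combining (6) and (7) proves the proposition. ∎

# C PROOF FOR DYNAMICS

Here $Q\ge1$ denotes quantities bounded by $(P/\tau)^C$, with $C$ independent of $C_0$. Let $\mathcal B$ be the centered ball of radius $\sqrt B+1$. The potential $U$ is smooth away from the $mN$ hyperplanes $\{\mathbf w_i^\top\mathbf x_j=0\}$, which we call *kinks*.

Choose $G\le(P/\tau)^C$ such that $G-1$ bounds each of the following on $\mathcal B$:

- $|U|$ and the Lipschitz constants of $U$ and $\mathcal L_\mu$;
- the norm of the Hessian of $U$ away from the kinks;
- $\|\mathbf b_t\|$, for every minibatch.

Let $\widetilde U(\theta)=U(\operatorname{proj}_{\mathcal B}\theta)+\operatorname{dist}(\theta,\mathcal B)$. Let $\overline U$ be the average of $\widetilde U$ over balls of radius $\nu\le\tau/G$. Then

$$|\overline U-\widetilde U|\le\tau,\qquad\|\nabla\overline U\|\le G,\qquad\operatorname{Lip}(\nabla\overline U)\le mDG/\nu.\tag{8}$$

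The last bound follows by writing $\nabla\overline U$ as a surface integral. Put $\overline\Pi\propto e^{-\overline U/\tau}$ and $\eta=\nu^3$. We assume throughout that $\nu\le1/Q$ for a sufficiently large $Q$.

We analyze an auxiliary chain that replaces $\mathbf b_t$ by $\nabla\overline U(\theta_t)$ whenever $\|\theta_t\|^2>B$. Its drift always has norm at most $G$, and it agrees with (1) until it first leaves that ball. Write $\overline{\mathbf b}_t=\mathbb E[\mathbf b_t\mid\theta_t]$.

## C.1 THE ITERATES STAY BOUNDED

**Lemma C.1.** $\mathbb P\big(\max_{t\le T}\|\theta_t\|^2>B/2\big)\le(T+1)e^{-1/\sqrt\tau}$.

*Proof.* Let $S_t=\|\theta_t\|^2$ and $\gamma=\tau^{-1/2}$. Suppose $S_t\le B$, and let $\mathbf F$ be the output. By homogeneity,

$$\langle\theta_t,\overline{\mathbf b}_t\rangle\ge2\langle\mathbf F-\mathbf Y,\mathbf F\rangle+\mu S_t\ge\mu S_t-N/2.$$

With $\mathbf y=\theta_t-\eta\mathbf b_t$ and $x=4\gamma\eta\tau\le1/2$, integrating over the Gaussian noise gives

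$$\mathbb E_\xi e^{\gamma S_{t+1}}=(1-x)^{-mD/2}\exp\big(\gamma\|\mathbf y\|^2/(1-x)\big).$$

We have $\|\mathbf y\|^2\le2B$ and $|\langle\theta_t,\mathbf b_t\rangle|\le\sqrt B\,G$. Hoeffding's lemma for the minibatch then gives

$$\log\mathbb E\big[e^{\gamma(S_{t+1}-S_t)}\mid\theta_t\big]\le\gamma\eta\big(N-2\mu S_t+\eta G^2+2\gamma\eta BG^2+4\tau mD+16\gamma\tau B\big).$$

For our $\tau$ and $\eta$, the last four terms sum to at most one. The right side is thus at most $2\gamma\eta(N-\mu S_t)$. This is non-positive when $S_t\ge P^2$, and is always at most $\log2$. Hence

$$\mathbb E[e^{\gamma S_{t+1}}\mid\theta_t]\le e^{\gamma S_t}+e^{\gamma P^2}.$$

Stop the chain when $S_t>2P^2=B/2$, and apply Markov's inequality using $S_0\le P^2$. ∎

## C.2 THE FISHER INFORMATION IS SMALL

Interpolate each step as in Proposition A.3, so that $\Theta_{t\eta}=\theta_t$. Let $\rho_u$ and $I_u$ be the density and relative Fisher information of $\Theta_u$. For $u\in[t\eta,(t+1)\eta]$,

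$$\mathbb E\|\Theta_u-\theta_t\|^2\le\eta^2G^2+2\eta\tau mD\le3\eta mD.\tag{9}$$

For every unit vector $\mathbf e$ and every $w>0$,

$$\mathbb P(|\langle\mathbf e,\Theta_u\rangle|\le w)\le w\big(\sqrt{I_u}+G/\tau\big).\tag{10}$$

Indeed, the density of $\langle\mathbf e,\Theta_u\rangle$ is at most $\frac12\int|\partial_{\mathbf e}\rho_u|$, and

$$\partial_{\mathbf e}\rho_u=\rho_u\,\partial_{\mathbf e}\log(\rho_u/\overline\Pi)-\rho_u\,\partial_{\mathbf e}\overline U/\tau.$$

**Lemma C.2.** *The average $\bar I$ of $I_u$ over $[\eta,(T+1)\eta]$ satisfies*

$$\bar I\le Q\Big(\nu+\frac{\log(2/\eta)}{T\eta}\Big).$$

*Proof.* We split the error in Proposition A.3 into three parts.

*Motion within a step.* By (8) and (9), $\mathbb E\|\nabla\overline U(\Theta_u)-\nabla\overline U(\theta_t)\|^2\le Q\eta/\nu^2=Q\nu$.

*Smoothing.* The vector $\nabla\overline U(\theta_t)-\overline{\mathbf b}_t$ has norm at most $2G$. Its norm is at most $G\nu$ unless $\theta_t$ is within distance $\nu$ of a kink. In that event, either $\Theta_u$ is within $2\nu$ of a kink or $\|\Theta_u-\theta_t\|>\nu$. By (9) and (10),

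$$\mathbb E\|\nabla\overline U(\theta_t)-\overline{\mathbf b}_t\|^2\le Q\nu(1+\sqrt{I_u}).$$

*Minibatches.* The Gaussian noise hides the choice of batch, an effect also used by Das et al. (2023). Given $\theta_t$, compare the law of $\Theta_u$ for each batch with the Gaussian law for drift $\overline{\mathbf b}_t$. This bounds the mutual information between $\mathbf b_t$ and $\Theta_u$ by $\eta G^2/(4\tau)$. Pinsker's inequality gives

$$\mathbb E\big\|\mathbb E[\mathbf b_t-\overline{\mathbf b}_t\mid\Theta_u,\theta_t]\big\|^2\le\eta G^4/(2\tau).$$

By Jensen's inequality and Proposition A.3, these bounds imply

$$\frac d{du}\mathrm{KL}(\rho_u\|\overline\Pi)\le-\frac{3\tau}4I_u+Q\nu(1+\sqrt{I_u})\le-\frac\tau2I_u+Q\nu.$$

The law $\rho_\eta$ is a mixture of Gaussians with covariance $2\eta\tau\mathbf I$ and means in $\mathcal B$. Its differential entropy is at least $\frac{mD}2\log(\eta\tau)$. Both $\mathbb E\overline U(\theta_1)/\tau$ and $\log\int e^{-\overline U/\tau}$ are at most $Q$. Hence $\mathrm{KL}(\rho_\eta\|\overline\Pi)\le Q\log(2/\eta)$. Integrating in $u$ proves the lemma. ∎

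## C.3 PROOF OF PROPOSITION 3.10

On $\Omega$, the densities $\Pi$ and $\overline\Pi$ are proportional up to a factor in $[e^{-1},e]$. Proposition 3.9 therefore holds for $\overline\Pi$ restricted to $\Omega$, with a larger constant. Taking $f=\sqrt{\rho_u/\overline\Pi}$ gives

$$\mathbb P\big(\Theta_u\in\Omega,\ \mathcal L_\mu(\Theta_u)\ge\mathcal L_\mu[h]+\tfrac{3\epsilon}4\big)\le\frac{Cm}{p\,p_0}\Big(p_1+\frac{B^2}{a_{\min}}I_u\Big).$$

By (10), the probability that some neuron has mass below $a_{\min}$ is at most $m\sqrt{a_{\min}}(\sqrt{I_u}+G/\tau)$.

Take $t$ uniform on $\{1,\dots,T\}$ and $u$ uniform on $[t\eta,(t+1)\eta]$. By (9), $\|\Theta_u-\theta_t\|\le\epsilon/(4G)$ except with probability $Q\eta$. If this holds and $\|\theta_t\|^2\le B/2$, then $\|\Theta_u\|^2\le B$ and the two objective values differ by at most $\epsilon/4$. With Lemma C.1, the failure probability of the original algorithm is at most

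$$(T+1)e^{-1/\sqrt\tau}+\frac{Cm\,p_1}{p\,p_0}+Q\eta+m\sqrt{a_{\min}}\Big(\sqrt{\bar I}+\frac G\tau\Big)+\frac{CmB^2}{p\,p_0\,a_{\min}}\bar I.\tag{11}$$

Choose, in this order and with $Q$ sufficiently large,

$$a_{\min}=\min\Big\{\frac{s^2}{8B},\Big(\frac{\delta\tau}{10mG}\Big)^2\Big\},\qquad\nu=\frac{p\,p_0}{Q},\qquad\eta=\nu^3,\qquad T=\lceil\nu^{-5}\rceil.$$

Lemma C.2 makes each of the last three terms of (11) at most $\delta/5$.

For the first two terms, both versions satisfy

$$\log T+\log\frac1{p\,p_0}\le C\big(D\log(P/\tau)+\log M\big),$$

with $C$ independent of $C_0$. On the other hand, $\tau^{-1/2}$ and $\Delta/\tau$ are at least $(P+\log M)^{C_0/2-C}$. For a large absolute $C_0$, the first two terms are also at most $\delta/5$. Finally, $1/\eta,T\le(PM/p_0)^C$. ∎

# D PROOF FOR CONVERGENCE

## D.1 PROOF OF THEOREMS 3.1 AND 3.2 AND COROLLARY 3.3

For corrected NGD, $1/p_0=12NB^2/\tau\le(PM)^C$. Theorem 3.2 is therefore a case of Proposition 3.10.

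For Theorem 3.1, we first compare the two kernels. With $z=\mathbf x_j^\top\mathbf x_k$, the arc-cosine formulas give $\overline{\mathbf G}_{jk}=g(z)$ and $\overline{\mathbf K}_{jk}=zg'(z)$, where

$$g(z)=\frac{\sqrt{1-z^2}+z(\pi-\arccos z)}{2\pi}=\sum_{l\ge0}g_lz^l.$$

Here $g_0,g_1>0$ and $g''(z)=1/(2\pi\sqrt{1-z^2})$. Hence all $g_l\ge0$, and $g_l=O(l^{-5/2})$.

Each Hadamard power of $\mathbf X^\top\mathbf X$ is positive semidefinite with trace $N$. Splitting the series at degree $L$ gives

$$\overline{\mathbf K}\preceq L\,\overline{\mathbf G}+CNL^{-1/2}\mathbf I.$$

Taking $L$ to be a large multiple of $(N/\lambda)^2$ yields $\lambda_{\min}(\overline{\mathbf G})\ge\lambda^3/(CN^2)$.

A standard Gaussian vector in $\mathbb R^D$ has $\mathbb E\|\xi\|^4=D(D+2)$. By homogeneity, every $\mathbf A\in\mathbb R^{n\times N}$ satisfies

$$\mathbb E\big[\langle\mathbf A,\psi(\zeta)\rangle\psi(\zeta)\big]=\frac{\mathbf A\overline{\mathbf G}}{D(D+2)}.$$

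Define $h(\zeta)=2D(D+2)\,\sigma\big(\langle\mathbf Y\overline{\mathbf G}^{-1},\psi(\zeta)\rangle\big)$. The symmetry $\mathbf v\mapsto-\mathbf v$ gives

$$\mathbb E[h\psi]=\mathbf Y,\qquad\mathbb Eh^2=2D(D+2)\operatorname{tr}\big(\mathbf Y\overline{\mathbf G}^{-1}\mathbf Y^\top\big)\le M:=CD^2N^3/\lambda^3.$$

With $\mu=\epsilon/\sqrt M$, we get $\mathcal L_\mu[h]\le\epsilon/2$. Theorem 3.2 at accuracy $\epsilon/2$ proves Theorem 3.1.

For Corollary 3.3, let the columns of $\mathbf O\in\mathbb R^{n\times r}$ be an orthonormal basis of $\operatorname{col}(\mathbf Y)$. The projected update keeps $\mathbf v_i=\mathbf O\mathbf v_i'$. In the variables $(\mathbf v_i',\mathbf w_i)$, it is exactly (1) for the responses $\mathbf O^\top\mathbf Y$, with the same loss. ∎

## D.2 PROOF OF THEOREM 4.1

Take a finite network with objective at most $\min\{\mathcal L_\mu^*+\epsilon/4,\ N/2\}$. Its total mass is $A\le N/\mu$, and its residual has norm at most $\sqrt N$. Define $h$ by spreading the mass of each neuron uniformly over the spherical cap of Euclidean radius $\varrho\le1$ around its direction.

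This preserves the total mass and changes the output by at most $A\sqrt{2N}\varrho$. For $\varrho=P^{-C}$, we get $\mathcal L_\mu[h]\le\mathcal L_\mu^*+\epsilon/2$.

The sphere is covered by at most $(3/\varrho)^D$ such caps, so $h\le A(3/\varrho)^D$. We may therefore take $M=P^{CD}$. Then $1/\tau\le P^C$, and $1/p_0\le P^{CD}$ by Lemma 4.2 or Lemma 3.7. Proposition 3.10 at accuracy $\epsilon/2$ completes the proof. ∎

## D.3 PROOF OF PROPOSITION 3.4

Place the inputs on the unit circle at angles $\vartheta-\phi,\vartheta,\vartheta+\phi$, with responses $\mathbf y=(\frac12,-\cos\phi,\frac12)^\top$. Then $\mathbf X\mathbf y=0$.

Suppose no neuron with $\mathbf w_i\ne0$ has its boundary on the arc containing the inputs. Each neuron is then active on all three inputs or on none. Every scalar multiple of $\theta_0$ has this property and computes the zero function. Since $\mathbf X\mathbf y=0$, the gradient of $\mathcal L$ vanishes at all these multiples. GD and NAG therefore stay among them, with or without weight decay.

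For uniform $\vartheta$, a given boundary meets the arc with probability $2\phi/\pi$. By averaging, there is a fixed $\vartheta$ for which training stalls with probability at least $1-2m\phi/\pi$.

It remains to estimate $\lambda$. For the upper bound,

$$\lambda\le\overline{\mathbf K}_{11}-\overline{\mathbf K}_{12}=\frac{1-\cos\phi}2+\frac{\phi\cos\phi}{2\pi}\le\phi.$$

For the lower bound, each of the activation patterns $100,110,011,001$ has probability $\phi/(2\pi)$. Their outer products sum to a matrix with smallest eigenvalue $2-\sqrt2$. Since $\mathbf X^\top\mathbf X$ has unit diagonal, the Schur product theorem gives $\lambda\ge(2-\sqrt2)\phi/(2\pi)\ge\phi/11$. Hence $2m\phi/\pi\le8m\lambda$. ∎
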